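# Normalized Time-Averaged Drift Approximations are Exact Likelihoods for Attentional Drift Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The attentional drift diffusion model (aDDM) describes a decision as a diffusion whose drift switches with gaze. It is often fitted with the time-averaged drift approximation (TADA), which Liu et al. (2025b) showed to be an improper density for the response time and to give inconsistent estimates. We ask whether TADA is the exact likelihood of something else. It is: normalized over the rating difference of the two options, TADA equals the conditional probability of that difference given the participant's behavior. Fitting the aDDM therefore reduces, without approximation, to a conditional logistic regression on choice, response time and total dwell times. The resulting estimator is consistent and asymptotically normal even when gaze depends on the accumulated evidence in an unknown way, in which case the full first passage likelihood can be inconsistent. We also determine the cost of omitting the normalization. As fixations become short, ordinary TADA inflates the attention effect by an explicit factor that always exceeds one. For an unbiased start the factor is at most twice Catalan's constant, $1.83\ldots$ The formula closely matches the biases that Liu et al. found by simulation.

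## 1. Introduction

**Drift diffusion models (DDMs)** represent a binary decision by an evidence process that runs until it reaches one of two boundaries (Ratcliff, 1978). With the noise scaled to one,
$$
\mathrm dX(t)=\mu(t)\,\mathrm dt+\mathrm dW(t),\qquad X(0)=x_0\in(-a,a).
$$
The response time $\tau$ is the exit time of $X$ from $(-a,a)$, and the choice $C\in\{-1,1\}$ is given by $X(\tau)=aC$. The joint density of $(\tau,C)$ is the **first passage time density (FPTD)**. It has a series representation when $\mu$ is constant (Navarro and Fuss, 2009).

When the drift follows the participant's eyes, each trial has its own FPTD. A popular shortcut substitutes the trial's average drift into the constant-drift formula. Liu et al. (2025b) proved that the shortcut is inconsistent in a one-boundary example. Their two-boundary simulations show that it exaggerates attention and can reverse comparisons between groups. They recommend computing the FPTD numerically with the algorithm of Liu et al. (2025a), which needs the complete fixation sequence and treats it as exogenous.

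In this paper we ask whether the shortcut, which fails as a density for $(\tau,C)$, is an exact density for another variable. We show the following.

1. After normalization, it is the exact conditional law of the rating difference (Theorem 4.2).
2. This gives a concave, closed-form objective whose maximizer is consistent and asymptotically normal for all parameters (Theorem 4.3). It also gives a finite-sample test of whether gaze affects the drift (Corollary 4.4). Both allow gaze to depend on the evidence.
3. Under such dependence, the full FPTD likelihood can find an attention effect where none exists (Theorem 4.5). When the gaze rule and the trial exclusion rule are unknown, our estimator is efficient (Theorem 4.6).
4. Without normalization, the bias persists even as fixations become arbitrarily short, and we compute its limit (Theorem 4.7).

## 2. Attentional Drift Diffusion Models

In the **attentional drift diffusion model (aDDM)** of Krajbich et al. (2010), options A and B have ratings $r_A$ and $r_B$. The drift is $\kappa(r_A-\eta r_B)$ while A is fixated and $\kappa(\eta r_A-r_B)$ while B is fixated. We assume that the ratings take finitely many positive values. Let $Z(t)=1$ during fixations on A and $Z(t)=-1$ during fixations on B, and put
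$$
D=r_A-r_B,\quad S=r_A+r_B,\quad \alpha=\tfrac{\kappa}{2}(1+\eta),\quad \beta=\tfrac{\kappa}{2}(1-\eta).
$$
The model becomes
$$
\mathrm dX(t)=\big(\alpha D+\beta S Z(t)\big)\,\mathrm dt+\mathrm dW(t). \tag{1}
$$
The parameter is $\theta=(\alpha,\beta,a,x_0)$ with $\alpha>0$, and $\beta=0$ means that attention has no effect. We write $G(t)=\int_0^tZ(u)\,\mathrm du$. Thus $G\triangleq G(\tau)$ is the total dwell time on A minus that on B.

Trials are independent and identically distributed. We group them by a **stratum** $R$, which is either the sum $S$ or the unordered pair $\{r_A,r_B\}$. The design probabilities $\pi(d\mid R)=\mathbb P(D=d\mid R)$ are set by the experimenter and are known.

**Gaze and exclusion rules.** Let $U$ be auxiliary randomness, independent of $W$ and of the ratings. We assume
$$
Z(t)=\Phi\big(t,\,X|_{[0,t]},\,R,\,U\big) \tag{2}
$$
for an unknown measurable rule $\Phi$ that produces right-continuous, piecewise constant paths. Equation (1) is understood in the weak sense. Trials may also be discarded by an unknown rule that depends on $(X|_{[0,\tau]},R,U)$ and retains a trial with positive probability. On a retained trial we observe $D$ and
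$$
O=\big(R,\tau,C,Z|_{[0,\tau]}\big).
$$

Assumption (2) covers exogenous fixations, as well as any tendency to look at the option that is currently ahead. When $R$ is the unordered pair, it also lets fixation durations depend on difficulty. It rules out gaze being drawn to the better option by a route other than $X$.

## 3. Normalized Time-averaged Drift Approximation

Let $f_0$ be the driftless FPTD and let $\Delta=aC-x_0$. For a constant drift $\nu$, the FPTD is $f_0(\tau,C)e^{\nu\Delta-\nu^2\tau/2}$. The **time-averaged drift approximation (TADA)** of Lombardi and Hare (2021), a relative of the gaze-weighted model of Thomas et al. (2019), replaces $\nu$ by the average drift. For rating difference $d$, it is
$$
f_{\rm TADA}(d)=f_0(\tau,C)\exp\!\big(\bar\mu\Delta-\tfrac12\bar\mu^2\tau\big),\qquad \bar\mu=\alpha d+\beta SG/\tau. \tag{3}
$$
We write $f_{\rm aDDM}$ for the true FPTD when the gaze path is prescribed in advance.

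We define the **normalized TADA** by comparing the rating difference that was presented with those that could have been presented:
$$
q(d\mid O)\triangleq\frac{\pi(d\mid R)f_{\rm TADA}(d)}{\sum_{d'}\pi(d'\mid R)f_{\rm TADA}(d')}
=\frac{\pi(d\mid R)\,e^{\gamma\cdot F(d)}}{\sum_{d'}\pi(d'\mid R)\,e^{\gamma\cdot F(d')}}. \tag{4}
$$
The second form follows by expanding $\bar\mu^2$, with
$$
F(d)=\big(dC,\;-d,\;-\tfrac12d^2\tau,\;-dSG\big),\qquad \gamma=\big(\alpha a,\;\alpha x_0,\;\alpha^2,\;\alpha\beta\big).
$$
The series $f_0$ has cancelled, leaving a conditional logit model (McFadden, 1974). The map $\theta\mapsto\gamma$ has a smooth inverse. In particular, $\eta=(\gamma_3-\gamma_4)/(\gamma_3+\gamma_4)$.

Several ingredients are known. For a constant drift, it is classical that the posterior of the drift depends only on the exit time and position, whatever the stopping rule (see Drugowitsch et al., 2012). Fudenberg et al. (2020) combine the resulting log-odds with optional sampling to identify drift and boundary, and our Eq. (8) extends their argument. Normative models of gaze (Callaway et al., 2021; Jang et al., 2021) use the decision maker's posterior given latent evidence, and they predict evidence-dependent fixations. Removing nuisance parameters by conditioning is standard (Andersen, 1970), as is reversing a logistic regression (Prentice and Pyke, 1979).

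For the aDDM itself, Smith et al. (2019) regress the *choice* on gaze-weighted values, which is an approximation. Zylberberg et al. (2026) test the qualitative prediction that the chosen item receives more gaze when the choice contradicts the ratings. Eq. (7) below is an exact form of that prediction. To our knowledge, the exactness of (4) has not been observed before.

## 4. Mathematical Analysis

### 4.1 Preliminaries

We use the following standard facts (see Karatzas and Shreve, 1991). The symbol $\lesssim$ means "at most a constant times", and $\mathbb E_\nu$ refers to the DDM with constant drift $\nu$.

**Theorem 4.1.** *Let $\mu$ be progressively measurable with $|\mu|\le M$.*

1. *Up to time $\tau$, the law of the model has density $\exp\big(\int_0^\tau\mu\,\mathrm dX-\frac12\int_0^\tau\mu^2\,\mathrm dt\big)$ with respect to the law $\mathbb Q$ under which $X-x_0$ is a Brownian motion.*
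2. *For some $c_0>0$, $\mathbb P(\tau>t)\lesssim e^{-c_0t}$ and $\mathbb P(\tau<t)\lesssim e^{-c_0/t}$. The constants depend only on $M$, $a$ and $x_0$.*
3. *For constant drift $\nu$, starting point $x$ and $z=\sqrt{\nu^2+2\lambda}$,*
$$
\phi_{\lambda,c}(x)\triangleq\mathbb E^x_\nu\big[e^{-\lambda\tau};\,C=c\big]=e^{\nu(ca-x)}\frac{\sinh z(a+cx)}{\sinh 2za}. \tag{5}
$$

### 4.2 Exactness of the Normalized TADA

**Theorem 4.2.** *For every gaze rule and every exclusion rule,*
$$
\mathbb P(D=d\mid O,\ \text{trial retained})=q(d\mid O).
$$

*Proof.* Fix $R$. Under $\mathbb Q$, let $U$ have its actual law, independently of $X$, and define $Z$ by (2). This reference measure does not involve $D$. By Theorem 4.1 and $Z^2=1$, the density of $(U,X|_{[0,\tau]})$ given $D=d$ is
$$
\exp\!\Big(\alpha d\,\Delta-\tfrac12\alpha^2d^2\tau-\alpha\beta\, dSG\Big)\cdot
\exp\!\Big(\beta S\int_0^\tau Z\,\mathrm dX-\tfrac12\beta^2S^2\tau\Big). \tag{6}
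$$
The first factor is $e^{\gamma\cdot F(d)}$, and the second does not depend on $d$. Bayes' rule therefore gives
$$
\mathbb P\big(D=d\mid R,U,X|_{[0,\tau]}\big)=q(d\mid O).
$$
Both $O$ and the retention event are functions of the conditioning variables, while the right side is a function of $O$. The tower property completes the proof. ∎

Everything that makes the aDDM hard to compute lies in the second factor of (6). TADA gets that factor wrong, but by the same amount for every $d$.

Holding $S$ fixed is necessary. Prescribe one saccade at time $T$ and take $\tau=2T$. Then $G=0$ and $|\int Z\,\mathrm dX|\le4a$, so (3) and (6) give
$$
\log(f_{\rm aDDM}/f_{\rm TADA})=-\beta^2S^2T+O(1)\qquad (T\to\infty).
$$
Hence, when $\beta\ne0$, TADA gives the exact likelihood ratio between two rating pairs on all trials if and only if the pairs have the same sum.

### 4.3 Consistency of the Normalized TADA Estimator

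Given $n$ retained trials, let $\widehat\gamma_n$ maximize the concave function $\ell_n=\sum_i\log q(D_i\mid O_i)$ over $\mathbb R^4$. Let
$$
I=\mathbb E\big[\operatorname{Cov}(F(D)\mid O)\big],
$$
computed among retained trials.

**Theorem 4.3.** *Suppose that in some stratum (i) the design gives positive probability to at least three values of $D$, and (ii) the random variables $1,C,G$ are linearly independent among retained trials. Then $I$ is positive definite and*
$$
\sqrt n\,(\widehat\gamma_n-\gamma)\Rightarrow\mathcal N(0,I^{-1}).
$$
*If no trials are excluded, (ii) holds for every gaze rule.*

*Proof.* Suppose $w^\top Iw=0$. In the given stratum, the polynomial
$$
w\cdot F(d)=d\,(w_1C-w_2-w_4SG)-\tfrac12w_3d^2\tau
$$
almost surely takes the same value at three points. Both of its coefficients therefore vanish, and (ii) gives $w=0$.

By Theorem 4.2, the score $F(D)-\sum_dq(d\mid O)F(d)$ has mean zero and covariance $I$. The expected Hessian of $\log q$ is $-I$. Its third derivatives are $\lesssim(1+\tau)^3$ uniformly in the parameter, and this bound is integrable. Thus, for each fixed $h$,
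$$
\ell_n(\gamma+h/\sqrt n)-\ell_n(\gamma)=h\cdot\zeta_n-\tfrac12h^\top Ih+o_{\mathbb P}(1),\qquad \zeta_n\Rightarrow\mathcal N(0,I).
$$
For concave functions, such a pointwise expansion implies that the maximizer in $h$ is $I^{-1}\zeta_n+o_{\mathbb P}(1)$ (Hjort and Pollard, 1993, Basic Corollary). This proves the limit.

Now assume no exclusion, and suppose $w_1C+w_2+w_3G=0$ almost surely in a stratum. By (6), the same holds under $\mathbb Q$. Both choices occur with positive probability in arbitrarily short times, and $|G|\le\tau$, so $w_1=w_2=0$. If $w_3\ne0$, then $G=0$ almost surely. On $\{\tau>t\}$, exit within any further time $h>0$ has positive conditional probability, which forces $|G(t)|\le h$. Hence $G(\cdot)$ vanishes on $[0,\tau)$, contradicting $|Z|=1$. ∎

The observed information divided by $n$ estimates $I$ consistently. The delta method then gives asymptotically valid confidence intervals for $\eta,\kappa,a,x_0$. It also gives valid tests comparing $\eta$ between populations with different boundaries, ratings or gaze habits.

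Condition (i) requires $R=S$. The next result needs only that the two items be assigned to their positions by a fair coin.

**Corollary 4.4.** *Let $R$ be the unordered pair, let both orders be equally likely, and let $\mathbb P(D\ne0)>0$. On trials with $D\neq0$,*
$$
\log\frac{\mathbb P(\text{the better item was chosen}\mid O)}{\mathbb P(\text{the worse item was chosen}\mid O)}=2|D|\,\big(\gamma_1-\gamma_2C-\gamma_4\,S\,CG\big). \tag{7}
$$

1. *If no trials are excluded, this logistic regression consistently estimates $\gamma_1,\gamma_2,\gamma_4$. The sample version of*
$$
\gamma_3=\frac{\mathbb E[D(\gamma_1C-\gamma_2-\gamma_4SG)]}{\mathbb E[D^2\tau]} \tag{8}
$$
*then completes a consistent estimator of $\theta$.*
2. *If $\eta=1$, permuting the signs of $D$ among trials with the same $(|D|,C)$ leaves the law of the data unchanged. Every permutation test on these cells is therefore valid in finite samples.*

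*Proof.* Eq. (7) is Theorem 4.2 evaluated at $d=C|D|$ and $d=-C|D|$. The proof of Theorem 4.3 applies to its three coefficients. Optional sampling gives $\mathbb E[DW(\tau)]=0$, where $W(\tau)=\Delta-\alpha D\tau-\beta SG$, and multiplying by $\alpha$ yields (8).

If $\eta=1$, then $\gamma_4=0$. Given $O_1,\dots,O_n$, the signs are then independent, with probabilities that depend only on $(|D|,C)$. ∎

Here $CG$ is the dwell advantage of the chosen item. By the proof of Theorem 4.2, part 2 remains true if the recorded response time and gaze are any functions of $(X|_{[0,\tau]},R,U)$. The test thus tolerates random non-decision times and glances at the chosen item after the decision.

### 4.4 Comparison with the Full Likelihood

Let $\widehat\theta^{\rm ML}_n$ maximize the product of the densities $f_{\rm aDDM}$, each computed for the observed gaze path. If gaze is exogenous and nothing is excluded, this is the true likelihood, and conditioning on $O$ can only lose information. Outside that case the comparison changes.

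#### 4.4.1 Inconsistency under evidence-dependent gaze

**Theorem 4.5.** *Let $\eta=1$ and fix $T>0$. Let $Z(t)$ equal a fair random sign $U$ for $t<T$, and equal $\operatorname{sgn}X(T)$ for $t\ge T$. No trials are excluded. There is a neighborhood of $\theta$ on which, almost surely for all large $n$, the full log-likelihood is strictly increasing in $\beta$. In particular, $\widehat\theta^{\rm ML}_n$ is inconsistent.*

*Proof.* For a prescribed gaze path $z$, differentiating (6) gives
$$
\partial_\beta\log f_{\rm aDDM}=S\Big(\mathbb E_{\theta,z}\Big[\int_0^\tau z\,\mathrm dX\,\Big|\,\tau,C\Big]-\alpha DG-\beta S\tau\Big).
$$
Put $Y=X(T\wedge\tau)$. If $z$ equals $z_1$ before $T$ and $z_2$ afterwards, the integral is $z_1(Y-x_0)+z_2(aC-Y)$. The score is therefore $\lesssim1+\tau$ near $\theta$. It is also continuous in the parameter. Indeed, for $\tau>T$ the conditional density of $Y$ is proportional to a constant-drift non-passage density times a constant-drift FPTD.

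At the true parameter, the law of $X$ does not depend on gaze. With $\bar Y=\mathbb E[Y\mid\tau,C,D,S]$, the score at the observed gaze path equals
$$
S\Big(\int_0^\tau Z\,\mathrm dW+(\operatorname{sgn}Y-U)(Y-\bar Y)\Big).
$$
The stochastic integral has mean zero, and $U$ is independent of $X$ and the ratings. The expected score is therefore
$$
\mathbb E\big[S\operatorname{Cov}(\operatorname{sgn}Y,\,Y\mid\tau,C,D,S)\big].
$$
This is strictly positive, because on $\{\tau>T\}$ the conditional law of $Y$ charges both signs. The uniform law of large numbers on a small closed ball around $\theta$ gives the claim. ∎

#### 4.4.2 Efficiency

**Theorem 4.6.** *Assume the conditions of Theorem 4.3. Suppose retained trials have at most $J$ fixations and satisfy $0<t_1\le\tau\le t_2$. Suppose also that $O$ has a bounded density $p$, using Lebesgue measure for $\tau$ and the saccade times. In the model with unknown gaze and exclusion rules, no regular estimator of $\gamma$ has asymptotic covariance smaller than $I^{-1}$, even if it uses the full fixation sequences.*

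*Proof.* Take $\theta'$ near $\theta$. Let gaze start at a fair random side and switch at the times of an independent unit-rate Poisson process. Before exclusion, $O$ has density
$$
p_{\theta'}(O)=\mathbb P(R)\cdot\tfrac12e^{-\tau}\sum_d\pi(d\mid R)\,f_{\rm aDDM}(\tau,C\mid Z,d,S;\theta').
$$
On the support of $p$ we have $|\int\mu\,\mathrm dX|\le2a'JM$, where $M$ bounds the drift. Theorem 4.1 then gives $f_{\rm aDDM}\ge f_0\,e^{-2a'JM-M^2t_2/2}$. Since $f_0$ is positive and continuous, $p_{\theta'}\ge c_1p$ for some $c_1>0$.

Retain each trial with probability $c_1p(O)/p_{\theta'}(O)$. By Theorem 4.2, the retained data have density $p(O)\,q_{\theta'}(D\mid O)$. This is a smooth parametric submodel through the true law, and its Fisher information for $\gamma$ is $I$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of any regular estimator is that of $\mathcal N(0,I^{-1})$ plus independent noise. ∎

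In this model, the premise of TADA that only dwell totals matter is correct. The unknown exclusion rule is essential to the proof, and we do not claim efficiency without it.

### 4.5 Bias of the Unnormalized TADA Estimator

Completing the square in (3) shows that $\int_{\mathbb R}f_{\rm TADA}(d)\,\mathrm dd$ does not depend on $\beta$. As far as $\beta$ is concerned, ordinary TADA therefore acts as though rating differences were spread uniformly over the real line. One might hope that this error disappears when fixations are short, since averaging the drift then becomes accurate. We show that it does not.

Let gaze be independent of $W$ and of the ratings, start at a fair random side, and alternate after durations $\varepsilon L_1,\varepsilon L_2,\dots$ The $L_j$ are i.i.d. with a density and a bounded mean residual life $\rho(y)=\mathbb E[L-y\mid L>y]$. Every gamma distribution qualifies. Assume that $\mathbb P(D\ne0)>0$ and that no trials are excluded.

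The TADA estimator maximizes the product of the terms (3) over $(\alpha',\beta')\in\mathbb R^2$ and $(a',x_0')\in\mathcal B$. Here $\mathcal B\subset\{|x_0'|<a'\}$ is any compact set containing the true value.

**Theorem 4.7.** *For small $\varepsilon$, the TADA estimator almost surely approaches a deterministic set $\Theta_\varepsilon$ as $n\to\infty$. As $\varepsilon\to0$, this set shrinks to the point $(\alpha,K\beta,a,x_0)$, where*
$$
K=\frac{\mathbb E[S^2k(\alpha D)]}{\mathbb E[S^2]}>1,\qquad k(\nu)=\mathbb E_\nu\!\left[\frac{W(\tau)^2}{\tau}\right].
$$
*The limiting attention parameter $\widetilde\eta$ therefore satisfies*
$$
\frac{1-\widetilde\eta}{1+\widetilde\eta}=K\,\frac{1-\eta}{1+\eta}. \tag{9}
$$
*If $x_0=0$, then $K\le2\,\mathsf{Cat}=1.8319\ldots$, where $\mathsf{Cat}$ is Catalan's constant. This bound is approached as $\alpha\to0$.*

The factor $K$ does not depend on the fixation distribution. We need two lemmas, the first of which is proved in Appendix A.

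**Lemma 4.8.** *Fix the ratings and put $\nu=\alpha D$, $\delta=\beta S$ and $v=\mathbb E[\rho(L)^2]/\mathbb E[L]>0$. For $h\in\{1,\,1/\tau,\,C/\tau\}$, as $\varepsilon\to0$,*
$$
\varepsilon^{-1}\mathbb E[Gh]\to v\,\delta\,\mathbb E_\nu[W(\tau)h],\qquad \varepsilon^{-1}\mathbb E[G^2/\tau]\to v.
$$
*Moreover, the law of $(\tau,C)$ converges to its law under constant drift $\nu$.*

**Lemma 4.9.** *For all $\nu,a,x_0$ we have $k(\nu)>1$. If $x_0=0$, then $k(\nu)=k_0(a|\nu|)$, where*
$$
k_0(y)=\cosh y\int_y^\infty\frac{w}{\cosh w}\,\mathrm dw-y\tanh y. \tag{10}
$$
*The function $k_0$ decreases strictly from $2\,\mathsf{Cat}$ to $1$.*

*Proof of Lemma 4.9.* Since $W(\tau)=\Delta-\nu\tau$ and $\mathbb E_\nu\Delta=\nu\,\mathbb E_\nu\tau$,
$$
k(\nu)=\mathbb E_\nu[\Delta^2/\tau]-\nu\,\mathbb E_\nu\Delta. \tag{11}
$$
On $\{C=c\}$ let $b=|\Delta|\in(0,2a)$. By (5),
$$
\phi_{\lambda,c}(x_0)=e^{\nu\Delta-zb}\,\frac{1-e^{-2z(2a-b)}}{1-e^{-4za}}.
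$$
The fraction is strictly increasing in $z$, because $y/(e^{zy}-1)$ is strictly decreasing in $y$. Hence $\mathbb E_\nu[e^{-\lambda\tau}\mid C=c]>e^{-b(z-|\nu|)}$ for $\lambda>0$. Integrating with $\mathrm d\lambda=z\,\mathrm dz$ gives $\mathbb E_\nu[\Delta^2/\tau\mid C]>1+|\nu\Delta|$. By (11), $k>1$.

If $x_0=0$, then $\mathbb E_\nu e^{-\lambda\tau}=\cosh\nu a/\cosh za$ and $\mathbb E_\nu\Delta=a\tanh\nu a$. Substituting in (11) gives (10). Expanding $1/\cosh w=2\sum_{j\ge0}(-1)^je^{-(2j+1)w}$ gives $k_0(0)=2\,\mathsf{Cat}$ and $k_0(\infty)=1$. Finally, let
$$
\psi(y)\triangleq\frac{k_0'(y)}{\sinh y}=\int_y^\infty\frac{w\,\mathrm dw}{\cosh w}-\frac{y+\tanh y+y/\cosh^2y}{\sinh y}.
$$
Then $\psi(\infty)=0$ and
$$
\psi'(y)=\frac{2y\cosh2y-\sinh2y}{\sinh^2y\,\cosh^3y}>0,
$$
so $k_0'<0$ on $(0,\infty)$. ∎

*Proof of Theorem 4.7.* Put $\xi=(D,\,SG/(\tau\sqrt\varepsilon))$, $b=(\alpha',\sqrt\varepsilon\beta')$ and $\Delta'=a'C-x_0'$. The expected TADA criterion is
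$$
\mathbb E\log f_0(\tau,C;a',x_0')+b\cdot\mathbb E[\Delta'\xi]-\tfrac12b^\top\mathbb E[\tau\xi\xi^\top]\,b. \tag{12}
$$
Let $\Theta_\varepsilon$ be the set of parameters maximizing it, and let $\mathbb E_*$ refer to the DDM with drift $\alpha D$. Lemma 4.8 gives, uniformly on $\mathcal B$,
$$
\mathbb E[\tau\xi\xi^\top]\to\operatorname{diag}\big(\mathbb E_*[D^2\tau],\,v\,\mathbb E S^2\big),\qquad \mathbb E[\Delta'\xi]\to\big(\mathbb E_*[D\Delta'],\,0\big).
$$
The small-time and large-time series for $f_0$ show that $\log f_0$ is continuous, with $|\log f_0(t,c)|\lesssim t+1/t$ on $\mathcal B$. For small $\varepsilon$, (12) is thus uniformly coercive in $b$, and so is its sample version for large $n$. The uniform law of large numbers gives the first assertion.

As $\varepsilon\to0$, Theorem 4.1(2) supplies uniform integrability. So (12) converges locally uniformly to the expected log-likelihood of a correctly specified DDM with parameters $(\alpha',a',x_0')$, minus $\frac12v\,\mathbb E[S^2]\,b_2^2$. That DDM is identifiable. Its density satisfies $-2t\log f(t,\pm1)\to(a\mp x_0)^2$ as $t\to0$, and the choice probability at any $D\ne0$ then determines $\alpha$. Hence, for any selection $\widetilde\theta_\varepsilon\in\Theta_\varepsilon$,
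$$
(\widetilde\alpha_\varepsilon,\widetilde a_\varepsilon,\widetilde x_{0,\varepsilon})\to(\alpha,a,x_0).
$$

Stationarity of (12) in $\beta'$ reads
$$
\widetilde\beta_\varepsilon\,\mathbb E\Big[\frac{S^2G^2}{\tau}\Big]=\mathbb E\Big[SG\Big(\frac{\widetilde a_\varepsilon C-\widetilde x_{0,\varepsilon}}{\tau}-\widetilde\alpha_\varepsilon D\Big)\Big].
$$
Divide by $\varepsilon$ and apply Lemma 4.8 to each rating pair. Under $\mathbb E_*$ we have $\Delta/\tau-\alpha D=W(\tau)/\tau$, so $\widetilde\beta_\varepsilon\to K\beta$. Eq. (9) follows from $\beta/\alpha=(1-\eta)/(1+\eta)$, and the bounds on $K$ follow from Lemma 4.9. ∎

By Theorem 4.1(1), $k(\nu)=\frac{\mathrm d}{\mathrm d\nu}\mathbb E_\nu[\Delta/\tau]$. Thus $k-1$ is the slope of the familiar bias of a drift estimate after a sequential test (Whitehead, 1986).

## 5. Numerical Examples

We ran no new simulations. Instead we evaluate (9) and (10) in the four two-boundary experiments of Liu et al. (2025b), with no fitted constants. The first two experiments have slightly off-center starting points, for which we use the $x_0=0$ formula.

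| Quantity | Theorem 4.7 | Simulated by Liu et al. |
|---|---|---|
| Inflation of $\mu_1-\mu_2$ for drifts $(1,-0.8)$, $a=1.5$ | $1.82$ | $1.76$ |
| True $\eta$ below which the TADA estimate is negative | $0.20$ | about $0.2$ |
| Range of $\eta_{\rm I}-\eta_{\rm II}$ with reversed sign, different ratings | $(-0.09,0)$ | about $(-0.08,0)$ |
| Range of $\eta_{\rm I}-\eta_{\rm II}$ with reversed sign, different boundaries | $(0,0.07)$ | about $(0,0.06)$ |

For example, the second row has $\kappa=0.5$, $a=2$ and ratings uniform on $\{1,\dots,5\}$. At $\eta=0.2$, the values of $k_0$ for $|D|=0,\dots,4$ are $1.83$, $1.65$, $1.35$, $1.15$ and $1.06$. Their weights in $K$ are $0.220$, $0.328$, $0.232$, $0.148$ and $0.072$. This gives $K\approx1.5$, and (9) gives $\widetilde\eta\approx0$.

The monotonicity of $k_0$ explains both sign reversals. Wider rating spreads and wider boundaries increase $a\alpha|D|$ and so reduce the inflation. At $\eta=0.3$, the two populations have $K\approx1.31$ and $1.63$ in the third row, and $K\approx1.74$ and $1.48$ in the fourth.

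## 6. Conclusion

TADA is an exact likelihood once it is normalized over rating differences at a fixed rating sum. The corrected objective uses the same dwell totals, needs no first passage computation, and remains valid when gaze follows the evidence. For short fixations, omitting the normalization multiplies the attention effect by the factor in Theorem 4.7.

The normalized TADA and the full likelihood rest on different assumptions. The former lets gaze depend on the evidence but not directly on which item is better, while the latter allows the opposite. Comparing the two fits therefore checks these assumptions. Our estimation results require that the accumulation period be observed, although the permutation test does not. The factorization (6) also applies to collapsing boundaries, with $\Delta=X(\tau)-x_0$, and to any model in which a randomized stimulus adds a constant to a time-varying drift.

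## Appendix A. Proof of Lemma 4.8

We use the same $W$, $Z(0)$ and $(L_j)$ for all $\varepsilon\le1$. Implied constants do not depend on $\varepsilon$.

By the strong law, $G(\cdot)\to0$ locally uniformly almost surely. Hence $X$ converges locally uniformly to $X^*(t)=x_0+\nu t+W(t)$. Since $X^*$ crosses a level immediately after reaching it, $(\tau,C)\to(\tau^*,C^*)$ almost surely. This proves the last assertion of the lemma.

**Step 1: a martingale close to $G$.** We use a martingale approximation in the manner of Gordin (1969). Let $m=\mathbb EL$, let $\varepsilon A(t)$ be the age of the current fixation, and let $n(t)$ count saccades. Define
$$
g(t)=Z(t)\big(\rho(A(t))-m/2\big),\qquad N(t)=G(t)+\varepsilon g(t).
$$
The process $g$ is bounded, and $\mathbb EN(0)=0$. If $r$ is the hazard rate of $L$, then $\rho'=r\rho-1$ and $\rho(0)=m$. Therefore
$$
\mathrm dN(t)=-\varepsilon Z(t-)\rho(A(t-))\big(\mathrm dn(t)-\varepsilon^{-1}r(A(t))\,\mathrm dt\big).
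$$
So $N$ is a finite-variation martingale with jumps of size $O(\varepsilon)$, and
$$
\varepsilon^{-1}[N](t)=\varepsilon\sum_{j\le n(t)}\rho(L_j)^2\to vt
$$
locally uniformly almost surely.

Renewal counts satisfy $\|\varepsilon n(t)\|_p\lesssim1+t$ for every $p<\infty$. Splitting over the events $\{j-1<\tau\le j\}$ and using Cauchy–Schwarz with Theorem 4.1(2) gives $\|[N](\tau)\|_p\lesssim\varepsilon$. By the Burkholder–Davis–Gundy inequality,
$$
\Big\|\sup_{t\le\tau}\big(|N(t)|+|G(t)|\big)\Big\|_p\lesssim\sqrt\varepsilon. \tag{A.1}
$$

The jump bound and the convergence of $[N]/\varepsilon$ are the hypotheses of the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It gives $G(\cdot)/\sqrt\varepsilon\Rightarrow\sqrt vB$, jointly with $W$, where $B$ is a Brownian motion independent of $W$. Hence $G^2/(\varepsilon\tau)\Rightarrow vB(\tau^*)^2/\tau^*$, which has mean $v$. Uniform integrability follows from (A.1) and Theorem 4.1(2). This proves the second limit.

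**Step 2: the covariance of $N(\tau)$ and $h$.** By linearity, it suffices to treat $h=1$ and $h=\mathbb 1_{\{C=c\}}/\tau$. In the first case put $u\equiv1$, and in the second put
$$
u(t,x)=\int_0^\infty e^{-\lambda t}\phi_{\lambda,c}(x)\,\mathrm d\lambda.
$$
Then $u(\tau,X(\tau))=h$, and both $u$ and $u_x$ are annihilated by $\partial_t+\nu\partial_x+\frac12\partial_x^2$.

From (5), $|\partial_x^j\phi_{\lambda,c}(x)|\lesssim(1+z)^je^{-z(a-|x|)}$. So $u$, $u_x$ and $u_{xx}$ are $\lesssim1+t^{-2}$ everywhere, and they are bounded when $x$ stays in a compact subinterval of $(-a,a)$. Let $\tau'$ be the exit time from such a subinterval around $x_0$. Along the path up to $\tau$, all three functions are $\lesssim1+\tau'^{-2}$, which is bounded in every $L^p$. Together with (A.1), this shows that all integrals against $\mathrm dW$ and $\mathrm dN$ below have mean zero.

Write $H(t)=u_x(t,X(t))$. Itô's formula gives
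$$
\mathrm du(t,X(t))=H\,(\mathrm dW+\delta\,\mathrm dG),\qquad \mathrm dH=u_{xx}\,(\mathrm dW+\delta\,\mathrm dG).
$$
The product rule then yields $\mathbb E[N(\tau)h]=\delta\,\mathbb E\int_0^\tau HN\,\mathrm dG$. From $NG=N^2-\varepsilon gN$ we obtain
$$
N\,\mathrm dG=\mathrm d[N]+(2N_--G)\,\mathrm dN-\varepsilon\,\mathrm d(gN).
$$
For the last term, integration by parts gives
$$
\int_0^\tau H\,\mathrm d(gN)=\big[HgN\big]_0^\tau-\int_0^\tau gN\,u_{xx}\,(\mathrm dW+\delta Z\,\mathrm dt),
$$
whose expectation is $O(\sqrt\varepsilon)$ by (A.1). Consequently,
$$
\frac{\mathbb E[N(\tau)h]}{\varepsilon}=\delta\,\mathbb E\int_0^\tau H\,\frac{\mathrm d[N]}{\varepsilon}+O(\sqrt\varepsilon)\longrightarrow v\delta\,\mathbb E\int_0^{\tau^*}u_x(t,X^*(t))\,\mathrm dt.
$$
The limit holds because the integrals converge almost surely and are bounded in $L^2$. In the limiting model, $h=u(0,x_0)+\int_0^{\tau^*}u_x\,\mathrm dW$. By the Itô isometry, the limit equals $v\delta\,\mathbb E_\nu[W(\tau)h]$.

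**Step 3: the last fixation is negligible.** Since $G=N(\tau)-\varepsilon g(\tau)$, it remains to show that $\mathbb E[g(\tau)h]\to0$. As $h$ is bounded in $L^2$, truncation lets us assume that $h=h(\tau,C)$ is bounded.

Fix $0<\ell<a-|x_0|$, and let $\sigma$ be the first time that $|X|=a-\ell$. Let $\mathbb P'$ be the model in which the drift is set to zero after $\sigma$. For the joint law of the whole gaze path and $X|_{[0,\tau]}$, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is
$$
\tfrac12\,\mathbb E'\!\int_\sigma^\tau\mu^2\,\mathrm dt\lesssim\mathbb E'[\tau-\sigma]\le2a\ell.
$$
By Pinsker's inequality, replacing $\mathbb P$ by $\mathbb P'$ changes $\mathbb E[g(\tau)h]$ by $O(\sqrt\ell)$, uniformly in $\varepsilon$.

Under $\mathbb P'$, given the gaze path and $X|_{[0,\sigma]}$, the pair $(\tau-\sigma,C)$ has the driftless FPTD $p_{X(\sigma)}$ started at $X(\sigma)$. Extending this density by zero to negative times, we have
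$$
\mathbb E'[g(\tau)h]=\mathbb E\sum_c\int_0^\infty g(t)\,h(t,c)\,p_{X(\sigma)}(t-\sigma,c)\,\mathrm dt.
$$
Almost surely, $(\sigma,X(\sigma))$ converges as $\varepsilon\to0$, so the factor multiplying $g(t)$ converges in $L^1(\mathrm dt)$. Also, $\int_0^tg\to0$ for every $t$ almost surely, because successive fixations contribute $\varepsilon$ times i.i.d. integrable amounts with alternating signs. Being bounded, $g$ tends to zero weak-$*$ in $L^\infty$. The integral therefore tends to zero almost surely, and bounded convergence applies. Letting $\ell\to0$ completes the proof. ∎
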